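\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{eg}[thm]{Example}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tn}[1]{|#1|_{\mathbb{T}}}

\begin{document}

\begin{center}
{\LARGE Projecting integer programs with random sign matrices: how many rows are needed?}
\par\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An infeasible system of $m$ linear equations over a finite set $X$ is known to stay infeasible, with high probability, when multiplied by a random $\pm1$ matrix with $O(\log|X|)$ rows. We find how many rows are needed asymptotically, in the worst case over all real systems with $|X|\le m^d$. If $d\to\infty$ and $d=o(m)$, the answer is $(2+o(1))\,d\ln m/\ln d$. If $d=\Omega(m)$ and $m^d\le2^{(1-\Omega(1))m^2}$, it is $m-(1+o(1))\,m^2/(m+2d)$. In both ranges, the lower bound holds for every projector which has bounded integer entries and is drawn independently of the instance. The main step is a Littlewood-Offord bound, with optimal exponent, for all nonzero vectors in the kernel of a random $k\times m$ sign matrix with $k=\Omega(m)$ and $k<m$.
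\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss Lemma \cite{jl} says that a random linear map to few dimensions nearly preserves the distances within a finite set. Vu, Poirion and Liberti \cite{vpl15,vpl18} used such maps to shorten a system $Ax=b$, $x\in X$, with $m$ equations: they replace it by $TAx=Tb$, $x\in X$, where $T$ is a random $k\times m$ matrix. For finite $X$, they proved that $k=O(\log|X|)$ rows preserve infeasibility with high probability \cite[Lemma 3.5]{vpl15}. They later observed that one Gaussian row is enough in exact arithmetic, but reported that this fails in floating point, and pointed to $\pm1$ matrices as a remedy \cite{vpl19}. For these matrices, $O(\log|X|)$ is the best general bound we know of. It gives no reduction at all when $X=\{0,1\}^n$ and $m\le n$.

In this paper we determine how far that bound can be improved. Consider the worst case over all real $A,b$ and all $X$ with $|X|\le m^d$. Let $T$ have independent random signs, and let $m\to\infty$.
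\begin{itemize}
\item If $d\to\infty$ and $d=o(m)$, the number of rows needed is $(2+o(1))\,d\ln m/\ln d$. For binary programs with $n\ge m$ variables, the worst case is $(2+o(1))\,n/\log_2n$.
\item If $d=\Omega(m)$ and $m^d\le2^{(1-\Omega(1))m^2}$, the number of rows that can be \emph{saved} is $(1+o(1))\,m^2/(m+2d)$. This is always at least $(\frac12-o(1))\log_2m$.
\item If $m^d\ge2^{m^2}$, no row can be saved.
\end{itemize}
In the first two ranges, the lower bounds apply to every distribution on matrices with bounded integer entries that does not depend on the instance.

The geometry behind these results is as follows. The projection fails when all rows of $T$, which are random vertices of a cube, lie on the hyperplane orthogonal to some residual $Ax-b$. The bound of \cite{vpl15} allows each such hyperplane to contain a constant fraction of the cube. However, hyperplanes through many random vertices contain far less. We prove that, for $k=\Omega(m)$ and $k<m$, with high probability the largest fraction of the cube on a hyperplane whose normal lies in $\ker T$ is
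\begin{equation}\label{eq:intro}
\max\big\{m^{-\frac{m}{2(m-k)}},\;2^{-m}\big\}^{1+o(1)}.
\end{equation}

The closest earlier results come from two areas. In coin weighing, where $A$ is the identity, the value $2n/\log_2n$ is classical \cite{er,lind,cm}, and our lower bounds use the counting argument of Erd\H{o}s and R\'enyi \cite{er}. Similar logarithmic gains are known for sparse real vectors \cite{ck,bm}, see also \cite{fssz}, and those methods could be adapted to our first range. The main work lies in the second range. In random matrix theory, the estimates of Rudelson and Vershynin \cite{rv} bound the fraction in \eqref{eq:intro} by $O(m^{-1/2}e^{-cm/(m-k)})$ when $m-k\le cm$, for a small constant $c$. The rate $2^{-m}$ for $k=m-1$ is due to Tikhomirov \cite{tikh}; see \cite{jss} for fixed corank. To our knowledge, the optimal exponent was not known across the whole range, nor was the fact that Tikhomirov's rate persists until $m-k\sim\frac12\log_2m$.

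Our proofs are self-contained, but borrow several ideas. From \cite{tikh} we take the plan of showing that a random vector is structured with superexponentially small probability. Structured vectors are counted in \cite{nv} when the fraction is polynomially small, and modulo a prime in \cite{fjls}. We also use Fourier estimates in the manner of Hal\'asz \cite{halasz}, the subspace bound of Odlyzko \cite{odl}, and the device of exposing a spanning set of rows first \cite{kks}. We combine these with the moduli $3,9,27,\ldots$ and with a high moment that exchanges rows and columns.

Section 2 defines the problem. Section 3 counts structured vectors, and Section 4 proves \eqref{eq:intro}. In Section 5 we derive the number of rows, and in Section 6 we specialize to binary programs.

\section{Discrete projectors and restricted linear membership}

We study the following problem from \cite{vpl15}, always with a finite set $X$.
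\begin{quote}
{\sc Restricted Linear Membership (RLM)}. The input is a matrix $A\in\R^{m\times n}$, a vector $b\in\R^m$ and a set $X\subset\R^n$. Is there an $x\in X$ with $Ax=b$?
\end{quote}
Feasible instances stay feasible under every linear map. We say that a $k\times m$ matrix $T$ \emph{fails} on an infeasible instance if $TAx=Tb$ for some $x\in X$.

A \emph{discrete projector} is a matrix whose entries are independent and all follow the same law, which is one of the two below \cite{ach}. We write $\beta$ for the largest probability of a single value.
\begin{itemize}
\item The \emph{sign law} is uniform on $\{-1,1\}$, so $\beta=\frac12$.
\item The \emph{sparse law} gives mass $\frac23$ to $0$ and $\frac16$ to each of $\pm1$, so $\beta=\frac23$.
\end{itemize}
The usual scaling factor does not change the kernel, and we omit it.
\begin{quote}
{\sc Row Number Problem}. Fix one of the two laws and $\delta\in(0,1)$. Find the least $k=\kappa(m,d)$ such that the $k\times m$ discrete projector fails with probability at most $\delta$ on each infeasible RLM instance with $m$ equations and $|X|\le m^d$.
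\end{quote}

Throughout, $\xi$ is a vector of independent entries from the chosen law, with length given by the context. We set
\[
\rho(v)=\max_{a\in\R}\Prob(\langle\xi,v\rangle=a),\qquad
\rho^*(T)=\max\{\rho(v)\;|\;0\ne v\in\R^m,\ Tv=0\},
\]
with $\rho^*(T)=0$ if the kernel is trivial.

\begin{lem}\label{lem:union}
For every $p>0$, the probability that a $k\times m$ discrete projector $T$ fails on a given infeasible instance is at most $\Prob(\rho^*(T)>p)+|X|\,p^k$.
\end{lem}
\begin{proof}
If $T$ fails and $\rho^*(T)\le p$, then $\ker T$ contains a residual $v=Ax-b$ with $\rho(v)\le p$. There are at most $|X|$ such residuals, and each lies in $\ker T$ with probability at most $p^k$.
\end{proof}

Asymptotic statements refer to $m\to\infty$, with $d$ and $k$ depending on $m$. We write $\|\cdot\|$ for the Euclidean norm, $\tn{\theta}$ for the distance from $\theta$ to the nearest integer, and $\chi(\theta)=e^{2\pi\mathrm{i}\theta}$. The ring of integers modulo $q$ is $\Z_q$, and $U_q$ is its set of units.

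\section{Counting resonant vectors}

Let $f(\theta)=\Ex\,\chi(\xi_1\theta)$. This is $\cos2\pi\theta$ for the sign law and $1-\frac23\sin^2\pi\theta$ for the sparse law. Since $|\sin\pi\theta|\ge2\tn{\theta}\ge\tn{2\theta}$, in both cases
\begin{equation}\label{eq:f}
|f(\theta)|\le\exp\big(-\tfrac12\tn{2\theta}^2\big).
\end{equation}
For $q=3^h$ with $h\ge1$, $v\in\Z^m$ and $a\in\Z$, let
\[
\Phi_q(v,a)=\sum_{t\in U_q}\chi(-ta/q)\prod_{j=1}^mf(tv_j/q).
\]
This number is real, by the symmetry $t\mapsto-t$. We call $v$ \emph{resonant at $q$} if $|\Phi_q(v,a)|>h^{-2}$ for some $a$. The property depends only on $v$ modulo $q$, and we let $\mathcal{R}_q\subseteq\Z_q^m$ be the set of resonant classes.

\begin{lem}\label{lem:flat}
Let $q=3^h$ with $h\ge0$. If $v\in\Z^m$ is not resonant at $3^l$ for any $1\le l\le h$, then $\Prob(\langle\xi,v\rangle\equiv a\bmod q)\le3/q$ for all $a\in\Z$.
\end{lem}
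\begin{proof}
Apply Fourier inversion on $\Z_q$, and group the fractions $t/q$ by their reduced denominators. This gives
\[
q\,\Prob(\langle\xi,v\rangle\equiv a\bmod q)=1+\sum_{l=1}^h\Phi_{3^l}(v,a)\le1+\frac{\pi^2}{6}<3.\qedhere
\]
\end{proof}

For small moduli, a direct count of the resonant classes is enough.

\begin{lem}\label{lem:small}
For $q=3^h$ with $h\ge1$, we have $|\mathcal{R}_q|\le q\,(2m+1)^{4q^2\ln q}$.
\end{lem}
\begin{proof}
If $v$ is resonant, some $t\in U_q$ has $\prod_j|f(tv_j/q)|>1/(qh^2)\ge q^{-2}$. By \eqref{eq:f}, $\sum_j\tn{2tv_j/q}^2\le4\ln q$. Hence $2tv$ is congruent modulo $q$ to an integer vector $u$ with $\|u\|_1\le\|u\|^2\le4q^2\ln q$. Such a $u$ is a sum of $\lfloor4q^2\ln q\rfloor$ vectors from $\{0,\pm e_1,\ldots,\pm e_m\}$. Since $2t$ is a unit, the pair $(t,u)$ determines $v$ modulo $q$.
\end{proof}

The next bound is the central estimate of the paper. It allows $q$ to be almost as large as $\beta^{-m}$.

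\begin{thm}\label{thm:count}
For each $\gamma\in(0,1)$ there is a constant $C$ such that, for all large $m$ and all $q=3^h$ with $3\le q\le\beta^{-(1-\gamma)m}$,
\[
|\mathcal{R}_q|\le(C\omega q)^m,\qquad\mbox{where}\quad\omega=\frac1q+\sqrt{\frac{\ln m}{m}}.
\]
\end{thm}
\begin{proof}
Choose an even integer $r$ with $m/\ln m\le r\le2m/\ln m$. For large $m$ we have $r\le\gamma m/2$. Fix $a$, and let $v$ be uniform in $\Z_q^m$. Its coordinates are independent, so
\[
\Ex\,\Phi_q(v,a)^r=\sum_{t\in U_q^r}\chi\Big(-\frac aq\sum_{l=1}^rt_l\Big)\Big(\frac1q\sum_{u\in\Z_q}\prod_{l=1}^rf(t_lu/q)\Big)^m.
\]
The average over $u$ equals $\Prob(\langle\xi,t\rangle\equiv0\bmod q)$, where $\xi$ now has length $r$. Let $M$ be an $m\times r$ matrix whose rows are independent copies of $\xi$. Taking kernels in $\Z_q^r$, we obtain
\begin{equation}\label{eq:dual}
\Ex\,\Phi_q(v,a)^r\le\sum_{t\in U_q^r}\Prob(Mt\equiv0\bmod q)=\Ex\,|U_q^r\cap\ker M|.
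\end{equation}

Let $\Gamma\subseteq\Z_q^r$ be the group generated by the rows of $M$. The $\mathbb{F}_3$-space $\Gamma/3\Gamma$ has as many elements as the kernel of multiplication by $3$ on $\Gamma$, hence at most $3^r$. So it is spanned by some $r$ rows. The subgroup $\Gamma'$ that they generate satisfies $\Gamma=\Gamma'+3\Gamma$, and iteration gives $\Gamma=\Gamma'+3^h\Gamma=\Gamma'$.

Thus there is always a set $I$ of $r$ rows whose submatrix $M_I$ has $\ker M_I=\ker M$. The other $m-r$ rows are then orthogonal to $\ker M_I$ modulo $q$. We sum over all $I$ and condition on $M_I$, which yields
\begin{equation}\label{eq:rows}
\Ex\,|U_q^r\cap\ker M|\le\binom mr\max_K\;|K|\;\Prob(\xi\perp K)^{m-r}.
\end{equation}
Here $K$ ranges over the subgroups of $\Z_q^r$ that meet $U_q^r$. Each such $K$ is a direct sum of $c$ nontrivial cyclic groups for some $1\le c\le r$, and $|K|\le q^c$.
\begin{quote}
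{\bf Claim}. For such $K$ and $c$, we have $\Prob(\xi\perp K)\le32\,\beta^c\big(1/q+\sqrt{c/r}\,\big)$.
\end{quote}
We postpone the proof of the claim. Note that $1/q+\sqrt{c/r}\le\omega\sqrt c$. Also $q^{1/(m-r)}\le\beta^{-(1-\gamma/2)}$, because $m-r\ge(1-\gamma/2)m$ and $1-\gamma\le(1-\gamma/2)^2$. Therefore
\[
|K|\;\Prob(\xi\perp K)^{m-r}\le\big(32\sqrt c\,\beta^{c\gamma/2}\,\omega\big)^{m-r}\le(C_1\omega)^{m-r},
\]
where $C_1\ge1$ depends only on $\gamma$. Since $r$ is even, Markov's inequality applies to $\Phi_q(v,a)^r$. Using \eqref{eq:dual}, \eqref{eq:rows} and a union bound over $a\in\Z_q$, we get
\[
\frac{|\mathcal{R}_q|}{q^m}\le q\,h^{2r}\,2^m\,(C_1\omega)^{m-r}.
\]
Finally $q\le2^m$, $h^{2r}\le m^{2r}\le e^{4m}$ and $\omega^{-r}\le m^{r/2}\le e^m$. The theorem follows with $C=4e^5C_1$.
\end{proof}

\begin{proof}[Proof of the claim]
Fix $t\in K\cap U_q^r$. The elements of $K$ of order at most $3$ form a set $(q/3)W$, where $W$ is a $c$-dimensional subspace of $\mathbb{F}_3^r$. After permuting coordinates, $W$ is the row space of a matrix $(I_c\;G)$. Split $\xi=(\xi',\xi'')$ and $t=(t',t'')$ after the first $c$ coordinates.

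If $\xi\perp K$, then $\xi'\equiv-G\xi''\bmod3$ and $\langle\xi,t\rangle\equiv0\bmod q$. Fourier inversion for the second condition gives
\[
\Prob(\xi\perp K)\le\frac1q\sum_{u\in\Z_q}|S_u|,\qquad
S_u=\Ex\big[\chi(u\langle\xi'',t''\rangle/q)\,F_u(G\xi'')\big],
\]
where, for $z\in\mathbb{F}_3^c$,
\[
F_u(z)=\Ex\big[\chi(u\langle\xi',t'\rangle/q)\,\mathbf{1}(\xi'\equiv-z\bmod3)\big].
\]
The values $-1,0,1$ are distinct modulo $3$, so $|F_u|\le\beta^c$ and $|S_u|\le\beta^c$. This proves the claim if $c>r/2$. Assume from now on that $c\le r/2$.

Expand $F_u$ in the $3^c$ characters of $\mathbb{F}_3^c$. Each coefficient has modulus at most $\beta^c$, so
\[
|S_u|\le3^c\beta^c\prod_{j>c}\;\max_{w\in\Z}|f(ut_j/q+w/3)|.
\]
For integer $w$ we have $\tn{6\theta}\le3\tn{2(\theta+w/3)}$. By \eqref{eq:f}, the product is at most $e^{-\sigma_u/18}$, where $\sigma_u=\sum_{j>c}\tn{6ut_j/q}^2$. Put $\lambda=(r-c)/(18c)$, so that $\lambda\ge r/(36c)$. From $\min\{1,y\}\le y^{1/c}$ and the convexity of the exponential,
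\[
|S_u|\le\beta^c\min\{1,3^ce^{-\sigma_u/18}\}\le3\beta^ce^{-\sigma_u/(18c)}\le\frac{3\beta^c}{r-c}\sum_{j>c}e^{-\lambda\tn{6ut_j/q}^2}.
\]
Each $2t_j$ is a unit. For uniform $u$, the number $6ut_j/q$ is therefore uniform on the multiples of $3/q$ modulo $1$. Hence
\[
\frac1q\sum_{u\in\Z_q}|S_u|\le3\beta^c\cdot\frac3q\sum_{l\in\Z}e^{-\lambda(3l/q)^2}\le3\beta^c\Big(\frac3q+\sqrt{\frac\pi\lambda}\Big)\le\beta^c\Big(\frac9q+18\sqrt{\frac{\pi c}{r}}\Big).
\]
Since $18\sqrt\pi<32$, the claim follows.
\end{proof}

\section{Kernels of discrete projectors}

In this section we show that the kernel of a discrete projector is unlikely to contain a vector with large $\rho(v)$. We classify such vectors by the first modulus at which they resonate. At that modulus they are rare, and their distribution is still nearly flat.

\begin{thm}\label{thm:kernel}
Fix $\gamma\in(0,\frac12)$, and let $T$ be a $k\times m$ discrete projector. Each of the following bounds holds with probability at least $1-\beta^{(1-o(1))k}$.
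\begin{enumerate}[(i)]
\item If $k/\ln m\to\infty$, then $\rho^*(T)\le9\,(k/\ln m)^{-1/2+\gamma}$.
\item If $\gamma m\le k<m$, then $\rho^*(T)\le L^{-(1-\gamma)}$, where
\[
L=\min\big\{m^{\frac{m}{2(m-k)}},\;\beta^{-m}\big\}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $Q$ be a power of $3$. Suppose that some real $v\ne0$ has $Tv=0$ and $\rho(v)>3/Q$. Choose a nonzero $\mathbb{Q}$-linear map $\ell$ from the rational span of $v_1,\ldots,v_m$ to $\mathbb{Q}$, and apply it to each coordinate. As $T$ and $\xi$ are integral, $T\ell(v)=0$ and $\langle\xi,\ell(v)\rangle=\ell(\langle\xi,v\rangle)$. The latter gives $\rho(\ell(v))\ge\rho(v)$. After rescaling, we may thus assume that $v\in\Z^m$ and $v\not\equiv0\bmod3$. By Lemma \ref{lem:flat}, $v$ is resonant at some $q\le Q$.

Let $E_q$ be the event that $Tv\equiv0\bmod q$ for some $v\in\mathcal{R}_q$ which is nonzero modulo $3$ and is not resonant at any smaller modulus. We have shown that
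\[
\Prob(\rho^*(T)>3/Q)\le\sum_{q=3,9,\ldots,Q}\Prob(E_q).
\]
For each such $v$, the probability that $\langle\xi,v\rangle\equiv0\bmod q$ is at most $\beta$, because some $v_j$ is a unit. It is also at most $9/q$, by Lemma \ref{lem:flat} for the modulus $q/3$. Therefore
\begin{equation}\label{eq:Eq}
\Prob(E_q)\le|\mathcal{R}_q|\,\min\{\beta,\,9/q\}^k.
\end{equation}
Together with Lemma \ref{lem:small}, this gives
\begin{equation}\label{eq:low}
\sum_{q\le Q_0}\Prob(E_q)\le\beta^{(1-o(1))k}\qquad\mbox{whenever}\quad Q_0^2\ln Q_0\,\ln m=o(k).
\end{equation}

For (i), let $Q$ be the largest power of $3$ not exceeding $(k/\ln m)^{1/2-\gamma}$, and apply \eqref{eq:low} with $Q_0=Q$.

For (ii), let $Q$ be the largest power of $3$ not exceeding $L^{1-\gamma/2}$. Since $L\ge\sqrt m$, we have $3/Q\le L^{-(1-\gamma)}$ for large $m$. The moduli up to $Q_0=m^{1/2-\gamma/8}$ are covered by \eqref{eq:low}. For $Q_0<q\le Q$ we use Theorem \ref{thm:count}, with $\gamma/2$ in place of $\gamma$. For these moduli, $\omega\le2m^{-1/2+\gamma/8}$ and $q^{m-k}\le m^{(1/2-\gamma/4)m}$. So \eqref{eq:Eq} gives
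\[
\Prob(E_q)\le\big(2Cq\,m^{-1/2+\gamma/8}\big)^m(9/q)^k\le\big(18C\,m^{-\gamma/8}\big)^m.
\]
There are at most $m$ such moduli, and their total contribution is $o(\beta^m)$.
\end{proof}

All our lower bounds, except for one direct count, come from the next lemma. It is the argument of \cite{er}.

\begin{lem}\label{lem:collide}
Let $y$ be uniform on a finite set $Y\subset\Z^m$. Suppose that its coordinates are uncorrelated and that their variances sum to at most $V$, where $V\ge1$. Let $T$ be a $k\times m$ integer matrix with entries of absolute value at most $H$, where $H\ge1$. Then, for $0<\tau<1$,
\[
\Prob\big(Tx\ne Ty\mbox{ for all }x\in Y\setminus\{y\}\big)\le\tau+\frac{(7H\sqrt{V/\tau})^k}{|Y|}.
\]
\end{lem}
\begin{proof}
We have $\Ex\|T(y-\Ex y)\|^2\le kH^2V$. Put $s=H\sqrt{V/\tau}\ge1$. With probability at least $1-\tau$, the point $Ty$ lies in a fixed ball of radius $s\sqrt k$. The number of integer points in that ball is at most the volume of a ball of radius $(s+\frac12)\sqrt k$, which is at most $(2\pi e)^{k/2}(s+\frac12)^k\le(7s)^k$. Each of these points is the image of at most one $y$ for which the event holds.
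\end{proof}

\begin{prop}\label{prop:sharp}
Every $k\times m$ matrix $T$ with entries in $\{-1,0,1\}$ and $1\le k<m$ satisfies
\[
\rho^*(T)\ge\max\big\{(28\sqrt m)^{-\frac{m}{m-k}},\;\beta^m\big\}.
\]
\end{prop}
\begin{proof}
Every $v$ has $\rho(v)\ge\beta^m$. For the other bound, let $u=\lceil(28\sqrt m)^{k/(m-k)}\rceil$. Apply Lemma \ref{lem:collide} with $Y=\{1,\ldots,u\}^m$, $V=mu^2$ and $\tau=\frac14$. The right-hand side is at most $\frac14+2^{-k}<1$, so $\ker T$ contains an integer vector $v\ne0$ with $\|v\|\le u\sqrt m$.

By Chebyshev's inequality, $|\langle\xi,v\rangle|\le2\|v\|$ with probability at least $\frac34$. This range contains at most $5\|v\|$ integers. Hence $1/\rho(v)\le7u\sqrt m\le(28\sqrt m)^{m/(m-k)}$.
\end{proof}

Theorem \ref{thm:kernel}(ii) and Proposition \ref{prop:sharp} together prove \eqref{eq:intro}. The case $k=m-1$ also recovers Tikhomirov's bound \cite{tikh}. Indeed, if a square matrix is singular, one of its rows is orthogonal to the kernel of the other $m-1$ rows. Taking a union bound over that row and letting $\gamma\to0$, we get
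\begin{equation}\label{eq:sing}
\Prob(\mbox{an $m\times m$ discrete projector is singular})\le\beta^{(1-o(1))m}.
\end{equation}

\section{Projections of RLM problems}

We first construct instances that need many rows. They work against any projector with bounded integer entries, whether or not the entries are independent. We write
\[
\Delta=\frac{m^2}{m+2d},\qquad\mbox{so that}\qquad\frac{(m-\Delta)\,m}{2\Delta}=d.
\]

\begin{prop}\label{prop:lower}
Fix $\varepsilon\in(0,1)$ and $H\ge1$. Let $T$ be any random $k\times m$ integer matrix with entries of absolute value at most $H$. Suppose that $d\to\infty$ and that either
\begin{enumerate}[(i)]
\item $d=o(m)$ and $k\le(2-\varepsilon)\,d\ln m/\ln d$, or
\item $k\le m-(1+\varepsilon)\Delta$.
\end{enumerate}
Then there is an infeasible RLM instance with $A=I_m$, $b\in\Z^m$, $X\subset\Z^m$ and $|X|\le m^d$ on which $T$ fails with probability $1-o(1)$.
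\end{prop}
\begin{proof}
Let $B_w=\{y\in\Z^m\;|\;\|y\|^2\le w\}$, and let $V$ be the largest integer with $|B_V|\le m^d$. For large $m$, $V\ge1$. Every point of $B_{V+1}$ is a point of $B_V$ plus a vector from $\{0,\pm e_1,\ldots,\pm e_m\}$. Hence $|B_V|\ge m^d/(2m+1)$.

For $y\in B_V$, consider the infeasible instance with $A=I_m$, $b=y$ and $X=B_V\setminus\{y\}$. If $y$ is uniform, its coordinates are uncorrelated by symmetry, and their variances sum to at most $V$. Fix $\tau\in(0,1)$, and average Lemma \ref{lem:collide} over $T$. We find a $y$ on whose instance $T$ fails with probability at least
\begin{equation}\label{eq:fail}
1-\tau-(2m+1)\,m^{-d}\,\big(7H\sqrt{V/\tau}\big)^k.
\end{equation}
Since $\tau$ is arbitrary, it suffices to show that the last term tends to $0$.

The set $B_V$ contains all integer points with $\|y\|_\infty\le\sqrt{V/m}$. There are at least $(V/m)^{m/2}$ of them, so
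\begin{equation}\label{eq:V}
V\le m^{1+2d/m}=m^{m/\Delta}.
\end{equation}
In case (ii) this gives $V^{k/2}\le m^{d-\varepsilon m/2}$. The last term of \eqref{eq:fail} is then at most $e^{O(m)}m^{-\varepsilon m/2}$, which tends to $0$.

In case (i) we show that $V\le d^{1+o(1)}$. Fix a small $\gamma>0$. If $d\ge m^{1-\gamma}$, then \eqref{eq:V} gives $V\le d^{(1+o(1))/(1-\gamma)}$. Otherwise $w=\lceil2d/\gamma\rceil$ is at most $m^{1-\gamma/2}$ for large $m$. Then $|B_w|>\binom mw\ge(m/w)^w\ge m^d$, so $V<w$. As $\gamma$ is arbitrary, $V\le d^{1+o(1)}$. The last term of \eqref{eq:fail} is therefore at most $(2m+1)\,m^{-(\varepsilon/2-o(1))d}$, which tends to $0$.
\end{proof}

We can now state the main result. Discrete projectors attain both lower bounds.

\begin{thm}\label{thm:main}
Fix $\delta,\eta\in(0,1)$ and either of the two laws.
\begin{enumerate}[(i)]
\item If $d\to\infty$ and $d=o(m)$, then
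\[
\kappa(m,d)=(2+o(1))\,\frac{d\ln m}{\ln d}.
\]
\item If $d\ge\eta m$ and $m^d\le\beta^{-(1-\eta)m^2}$, then
\[
m-\kappa(m,d)=(1+o(1))\,\frac{m^2}{m+2d}.
\]
\item For the sign law, if $m^d\ge2^{m^2}$ and $m$ is large, then $\kappa(m,d)=m$.
\end{enumerate}
\end{thm}
\begin{proof}
The lower bounds on $\kappa$ in (i) and (ii) are given by Proposition \ref{prop:lower}. For the upper bounds, fix $\varepsilon\in(0,1)$. We show that the failure probability tends to $0$, uniformly over the instances.

In case (i), let $k=\lceil(2+\varepsilon)d\ln m/\ln d\rceil$, and choose $\gamma>0$ with $(2+\varepsilon)(\frac12-2\gamma)>1$. Since $k/\ln m\ge d/\ln d$, Theorem \ref{thm:kernel}(i) gives $\rho^*(T)\le p=d^{-1/2+2\gamma}$ with probability $1-o(1)$. By the choice of $\gamma$ we have $m^dp^k\to0$, and Lemma \ref{lem:union} applies.

In case (ii), let $k=m-\lfloor(1-\varepsilon)\Delta\rfloor$ and $\gamma=\frac12\min\{\varepsilon,\eta\}$. The upper bound on $m^d$ gives $d=O(m^2/\ln m)$, so $\Delta\to\infty$ and $k<m$. The lower bound on $d$ gives $k\ge m-\Delta\ge\frac{2\eta}{1+2\eta}m\ge\gamma m$. By Theorem \ref{thm:kernel}(ii) and Lemma \ref{lem:union}, it remains to check that $m^dL^{-(1-\gamma)k}\to0$.

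If $L=m^{m/(2(m-k))}$, then
\[
\log_mL^k=\frac{km}{2(m-k)}\ge\frac{(m-\Delta)\,m}{2(1-\varepsilon)\Delta}=\frac{d}{1-\varepsilon},
\]
which suffices because $\gamma<\varepsilon$. Otherwise $L=\beta^{-m}<m^{m/(2(m-k))}$, which forces $m-k=O(\ln m)$. Then
\[
L^k=\beta^{-(1-o(1))m^2}\ge(m^d)^{(1-o(1))/(1-\eta)},
\]
which suffices because $\gamma<\eta$.

In case (iii), $\kappa\le m$ by \eqref{eq:sing}. For $k<m$, choose a nonzero integer kernel vector for each of the $2^{km}$ sign matrices, and let $X$ consist of these vectors. Every $k\times m$ sign matrix fails on the instance $x=0$, $x\in X$.
\end{proof}

\begin{eg}
Let $A$ be a real $m\times m$ matrix, let $X=\{1,\ldots,u\}^m$, and use the sign law. If $u=\lceil m^\alpha\rceil$ for a fixed $\alpha>0$, then $\big(\frac{2\alpha}{2\alpha+1}+o(1)\big)m$ rows preserve infeasibility with high probability. If $u=\lceil2^{m/2}\rceil$, one can still save $(1-o(1))\log_2m$ rows.
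\end{eg}

\section{Binary programs}

The hard instances above use a ball with one point removed. We finish by showing that the first formula of Theorem \ref{thm:main} is also attained on the full binary cube.

\begin{cor}
Fix $\varepsilon\in(0,1)$ and $H\ge1$. Let $X=\{0,1\}^n$ with $n\to\infty$.
\begin{enumerate}[(i)]
\item On every infeasible instance with $m\le n$ equations, a discrete projector with $k\ge(2+\varepsilon)n/\log_2n$ rows fails with probability $o(1)$.
\item Let $m=n-\lceil\log_2n\rceil+1$ and $k\le(2-\varepsilon)n/\log_2n$. Every random $k\times m$ integer matrix $T$ with entries of absolute value at most $H$ fails with probability $1-o(1)$ on some infeasible instance with integer data and full row rank.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), append equations $0=0$ until $m=n$. This does not change the failure probability. Now use the upper bound proved for Theorem \ref{thm:main}(i), with $d=n/\log_2n$.

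For (ii), put $l=\lceil\log_2n\rceil$, and split the variables into $x\in\{0,1\}^{n-l}$ and $z\in\{0,1\}^l$. For $y\in\{0,1\}^{n-l}$, consider the $m$ equations
\[
x=y,\qquad\sum_{j:\,y_j=0}x_j+\sum_{j:\,y_j=1}(1-x_j)=1+\sum_{j=1}^l2^{j-1}z_j.
\]
They have full row rank and no binary solution. Let $T'$ consist of the first $n-l$ columns of $T$, and suppose that $T'x=T'y$ for some binary $x\ne y$. The left side of the last equation is the Hamming distance from $x$ to $y$, so a suitable $z$ satisfies that equation. The residual is then $(x-y,0)\in\ker T$, and $T$ fails.

Apply Lemma \ref{lem:collide} to $T'$, with $Y=\{0,1\}^{n-l}$ and $V=n$. For every fixed $\tau$ we have $(7H\sqrt{n/\tau})^k/2^{n-l}\to0$. Averaging over $T$ gives the required $y$.
\end{proof}

Three cases of the Row Number Problem are not settled here: bounded $d$, the window $m^d=2^{(1-o(1))m^2}$ below $2^{m^2}$ for the sign law, and $m^d\ge(3/2)^{(1-o(1))m^2}$ for the sparse law. Our results are asymptotic and concern only the number of rows. They make no claim about the time needed to solve the projected program.

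\end{document}
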